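# AN EYRING–KRAMERS LAW FOR GENERIC REFLECTED GRADIENT DIFFUSIONS AND SMALL-STEP PROJECTED ALGORITHMS IN ARBITRARY CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be any convex body in $R^d$, and let $V$ be the sum of a $C^2$ function and a convex function. Consider the diffusion with drift $-\nabla V$, covariance $2\varepsilon I$ and normal reflection on $\partial G$. For almost every linear perturbation of $V$, we find up to a factor $1+o(1)$ the mean time to escape from a local minimum over its lowest pass, and all exponentially small eigenvalues of the generator. The minimum and the pass may lie on $\partial G$, of which no regularity is assumed. The normalized escape time is asymptotically exponential. The same escape law holds for $X_{n+1}=\Pi_G(X_n-a\nabla V(X_n)+\sqrt{2a\varepsilon}\,\xi_n)$, with standard Gaussian $\xi_n$, when $a=o(\varepsilon^6)$. The prefactor need not be a half-integer power of $\varepsilon$: in the plane every exponent between $1/2$ and $1$ occurs. The proof rests on a form of Laplace's method that holds at almost every tilt of an arbitrary convex function.

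## 1. Introduction

Our subject is the time that a system with small noise needs to escape from a stable point $\theta$ when it is confined to a convex body $G$. We treat the normally reflected diffusion

$$dx^\varepsilon=-\nabla V(x^\varepsilon)\,dt+\sqrt{2\varepsilon}\,dB+d\eta, \tag{1.1}$$

where $\eta$ is the reflection term, and the projected recursion

$$X_{n+1}=\Pi_G\big(X_n-a\nabla V(X_n)+\sqrt{2a\varepsilon}\,\xi_n\big). \tag{1.2}$$

Dupuis [9] proved large deviations theorems for reflected diffusions and projected algorithms in every bounded convex set, with general drift and diffusion coefficients. One of his aims was to estimate escape probabilities and times when $\theta\in\partial G$, where the usual linearization is unavailable. Such estimates give only the exponential order of the escape time.

The factor in front of the exponential is the subject of the Eyring–Kramers law. It was proved for smooth Morse potentials by Bovier, Eckhoff, Gayrard and Klein [4] and by Helffer, Klein and Nier [13]; see also [17]. The closest result to ours is that of Le Peutrec [16], who finds the small Neumann eigenvalues when the boundary and the potential are smooth. Smooth absorbing boundaries are treated in [15], and degenerate critical points of differentiable potentials in [1], [3]. Gaussian fluctuations of projected algorithms at boundary points are proved in [7], assuming a smooth active manifold. A general convex body has no smooth charts or strata on which to base these methods, and we know of no earlier prefactor in this generality.

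To describe the result, suppose that $V$ is $C^2$. The critical points are the zeros of
$$b(x)=x-\Pi_G(x-\nabla V(x)).$$
At such a point put
$$\Delta(x)=|\det b'(x)|,\qquad Z_\varepsilon(x)=\int_G\exp\Big(-\frac{\langle\nabla V(x),y-x\rangle+|y-x|^2/2}{\varepsilon}\Big)dy .$$
The following holds once $V$ is replaced by $V-\langle v,\cdot\rangle$, for Lebesgue almost every $v$. Let $\sigma$ be the lowest pass leading from $\theta$ to another local minimizer. Let $D$ be a neighborhood of the closed well of $\theta$ below $\sigma$, such that $\bar D$ contains no other local minimizer. Then the exit time $\tau_D$ of (1.1) satisfies

$$E_\theta\tau_D=(1+o(1))\,\frac{2\pi}{\lambda(\sigma)}\sqrt{\frac{\Delta(\sigma)}{\Delta(\theta)}}\;\frac{Z_\varepsilon(\theta)}{Z_\varepsilon(\sigma)}\;e^{(V(\sigma)-V(\theta))/\varepsilon}. \tag{1.3}$$

Here $-\lambda(\sigma)$ is the negative eigenvalue of a generalized Hessian at $\sigma$. When both points are interior, (1.3) is the classical formula. In general $Z_\varepsilon$ is comparable to the volume of a small cap of $G$, and it carries the effect of the roughness of $\partial G$.

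We also prove the limiting exponential law, find all small eigenvalues, and allow $V$ to contain a nonsmooth convex term. The escape law holds for (1.2) if $a=o(\varepsilon^6)$. The Robbins–Monro scaling $a\asymp\varepsilon$ is not covered, and neither are nongradient drifts or anisotropic noise.

Section 2 contains the definitions and the local description of $V$ near a critical point. Section 3 proves the theorems for the diffusion. The proof that their hypotheses hold for almost every $v$ is postponed to section 4. Section 5 transfers the escape law to the algorithm, and section 6 gives examples and comments.

## 2. Assumptions, definitions and critical points

The standing assumptions are as follows.

(i) $G\subset R^d$ is compact and convex, with nonempty interior.

(ii) $V=U+g$, where $U\in C^2(R^d)$ and $g:R^d\to R$ is convex.

We write $\nabla g$ for the subgradient of least norm. Level sets and local minimizers of $V$ are taken relative to $G$. The letters $c,C$ denote positive constants independent of $\varepsilon$. Let $L\ge1$ bound $|\nabla^2U|$ on $G$. Then for $x,y\in G$ and $0\le t\le1$,

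$$V((1-t)x+ty)\le(1-t)V(x)+t\big(V(y)+L|x-y|^2/2\big). \tag{2.1}$$

Put $\mu(dx)=e^{-V(x)/\varepsilon}dx$ on $G$.

Let $f=g$ on $G$ and $f=\infty$ elsewhere. Let $Jw$ be the minimizer of $f+|\cdot-w|^2/2$, so that $J=\Pi_G$ when $g=0$. The map $J$ is 1-Lipschitz and is the gradient of $\Phi=(f+|\cdot|^2/2)^*$, where the star denotes convex conjugation. Define
$$\beta_w(h)=\Phi(w+h)-\Phi(w)-\langle Jw,h\rangle .$$
Then $0\le\beta_w(h)\le|h|^2/2$, and
$$\beta_w^*(y)=f(Jw+y)-f(Jw)+\langle Jw-w,y\rangle+|y|^2/2\ \ge\ |y|^2/2 .$$

Call $w$ a *Gaussian point* if two conditions hold. First, $J$ has a symmetric derivative $\Sigma$ at $w$. Second, if $Y$ has density proportional to $e^{-\beta_w^*/\varepsilon}$, then $Y/\sqrt\varepsilon$ converges in law to $N(0,\Sigma)$ as $\varepsilon\to0$. Note that $0\le\Sigma\le I$.

A point $x\in G$ is *critical* if $-\nabla U(x)\in\partial f(x)$. Equivalently, it is a zero of
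$$b(x)=x-J(x-\nabla U(x)).$$
With a critical point we associate $w=x-\nabla U(x)$ and $A=\nabla^2U(x)$. We call $V$ *regular* if:

(R1) for each critical point, $w$ is a Gaussian point;

(R2) for each critical point, $\Delta(x)=|\det b'(x)|=|\det(I-\Sigma+\Sigma A)|$ is nonzero;

(R3) distinct critical points have distinct values of $V$.

**Theorem 2.1.** *Under (i) and (ii), almost every $w\in R^d$ is a Gaussian point, and $(U-\langle v,\cdot\rangle)+g$ is regular for almost every $v\in R^d$.*

This is proved in section 4. In the rest of this section, and in sections 3 and 5, we assume that $V$ is regular. By (R2) the set $\mathcal C$ of critical points is finite, and

$$|b(x)|\ge c\,\mathrm{dist}(x,\mathcal C),\qquad x\in G. \tag{2.2}$$

**Quantities attached to a critical point.** Let $\mathcal T$ be the range of $\Sigma$, and let $Q$ be the orthogonal projection onto it. The generalized Hessian is the symmetric operator
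$$\Lambda=\Sigma^{-1}-I+QA\quad\text{on }\mathcal T .$$
We have $\Lambda\ge-L$ and $\Delta=\det(\Sigma|_{\mathcal T})\,|\det\Lambda|$, so $\Lambda$ is invertible. Let $P_-$ be the orthogonal projection onto its negative subspace. The rank of $P_-$ is the *index* of the point. Define a measure on $\mathcal T$ by
$$\gamma(dy)=(2\pi)^{-\dim\mathcal T/2}\det(\Sigma|_{\mathcal T})^{-1/2}e^{-\langle y,\Lambda y\rangle/2}dy ,$$
which is a unit mass if $\mathcal T=\{0\}$. Finally, put
$$Z_\varepsilon(x)=\int e^{-\beta_w^*(y)/\varepsilon}dy,\qquad N(x)=\Delta(x)^{-1/2}Z_\varepsilon(x)\,e^{-V(x)/\varepsilon}.$$

**Lemma 2.1.** *Place a critical point at the origin, with $V(0)=0$.*

*(a) For each $\delta>0$ and all $y\in G$ near $0$,*
$$V(y)\ge\tfrac12\langle Qy,\Lambda Qy\rangle+\delta^{-1}|y-Qy|^2-\delta|y|^2 .$$
*There is a continuous map $u\mapsto u^\flat$ from $\mathcal T$ to $G$ such that $u^\flat=u+o(|u|)$ and $V(u^\flat)=\frac12\langle u,\Lambda u\rangle+o(|u|^2)$.*

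*(b) $Z_\varepsilon$ is comparable to the volume of $\{\beta_w^*\le\varepsilon\}$, and $c\varepsilon^d\le Z_\varepsilon\le C\varepsilon^{d/2}$.*

*(c) Let $O$ be a small ball about $0$. If $\phi$ is bounded and continuous, and $P_-y$ is bounded on its support, then*
$$\int_O\phi(y/\sqrt\varepsilon)\,\mu(dy)=Z_\varepsilon\Big(\int\phi\,d\gamma+o(1)\Big).$$

**Proof.** Taylor's formula for $U$ gives, on $G$,

$$V(y)=\beta_w^*(y)+\tfrac12\langle y,(A-I)y\rangle+o(|y|^2),\qquad V(y)\ge\beta_w^*(y)-\tfrac{L+1}2|y|^2. \tag{2.3}$$

Also $\beta_w(h)=\frac12\langle h,\Sigma h\rangle+o(|h|^2)$. For the lower bound in (a), use $\beta_w^*(y)\ge\langle h,y\rangle-\beta_w(h)$ with $h=\Sigma^{-1}Qy+K(y-Qy)$ and $K$ large. For the second assertion take $u^\flat=J(w+\Sigma^{-1}u)$. The same inequality is then an equality for $y=u^\flat$ and $h=\Sigma^{-1}u$.

By convexity,

$$\mathrm{vol}\{\beta_w^*\le r\varepsilon\}\le r^d\,\mathrm{vol}\{\beta_w^*\le\varepsilon\},\qquad r\ge1. \tag{2.4}$$

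This gives the first part of (b). The two bounds follow because $\beta_w^*$ is Lipschitz on $G$ and is at least $|y|^2/2$.

For compactly supported $\phi$, (c) follows from (R1) and (2.3). By (a), $V\ge c|y|^2-C|P_-y|^2$ on $O$. Combining this with (2.3) gives $V\ge c\beta_w^*-C|P_-y|^2$ there. By (2.4), the contribution of $\{|y|>K\sqrt\varepsilon\}$, divided by $Z_\varepsilon$, therefore tends to zero as $K\to\infty$, uniformly in $\varepsilon$. Q.E.D.

Thus the local minimizers are exactly the critical points of index zero, and they are strict. For each of them fix a sufficiently small ball $O_\theta$, relative to $G$. By (c), $\mu(O_\theta)\sim N(\theta)$.

At a critical point of index one, let $-\lambda$ be the negative eigenvalue of $\Lambda$, and let $e$ be a unit eigenvector for it.

**Lemma 2.2.** *Let $x\in G$ and $H=V(x)$. Consider the points $y\ne x$ sufficiently near $x$ with $V(y)\le H$.*

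*(a) Unless $x$ is critical of index one, all such points lie in the closure of a single component of $\{V<H\}$.*

*(b) If $x$ is critical of index one, there are components $W_+,W_-$ of $\{V<H\}$, possibly equal, with the following properties. Each such $y$ has $\langle y-x,e\rangle\neq0$, and lies in $\bar W_+$ or $\bar W_-$ according to the sign. Also $x+(\pm re)^\flat\in W_\pm$ for small $r>0$.*

**Proof.** If $x$ is not critical, it does not minimize the convex function $V+L|\cdot-x|^2/2$ on $G$. Hence there is $z\in G$ with $V(z)+L|z-y|^2/2<H$ for all $y$ near $x$. By (2.1), the segment $(y,z]$ lies in $\{V<H\}$.

Now let $x=0$ be critical, with $H=0$. For index zero there are no such $y$. Otherwise put $u=Qy$. Lemma 2.1(a) gives $y=u+o(|u|)$ and $\langle u,\Lambda u\rangle\le o(|u|^2)$, so that $|P_-u|\ge c|u|$. For a small fixed $t>0$, the point $\tilde u=u+tP_-u$ then satisfies $\langle\tilde u,\Lambda\tilde u\rangle\le-ct|u|^2$. Consequently
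$$V(\tilde u^\flat)+L|y-\tilde u^\flat|^2/2\le\tfrac12\big(-ct+Lt^2+o(1)\big)|u|^2<0 ,$$
and $(y,\tilde u^\flat]\subset\{V<0\}$ by (2.1).

For suitable small $c'$ and $r$, the point $\tilde u$ belongs to
$$\{u\in\mathcal T:0<|u|<r,\ \langle u,\Lambda u\rangle\le-c'|u|^2\},$$
and $\flat$ maps this set into $\{V<0\}$. The set is connected if the index is at least two. If the index is one it has two components, distinguished by the sign of $\langle u,e\rangle$. Q.E.D.

A critical point $\sigma$ of index one is a *pass* if $W_+\neq W_-$. These two sets are its *sides*.

**Lemma 2.3.** *(a) If $W$ is a side of a pass $\sigma$, then $(\{V\le V(\sigma)\}\setminus\bar W)\cup\{\sigma\}$ is compact.*

*(b) Let $\theta$ be a local minimizer, and let $S$ be a nonempty set of other local minimizers. Let $H$ be the infimum of $\max V$ over paths in $G$ from $\theta$ to $S$. Then there is a unique pass at level $H$. One of its sides contains $\theta$ and has closure disjoint from $S$, and the other meets $S$.*

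**Proof.** Let $W$ be a component of $\{V<H\}$, for any level $H$. Suppose $x\in\bar W$ is a limit of points of $\{V\le H\}\setminus\bar W$. Then $V(x)=H$, and by Lemma 2.2 $x$ is a pass with side $W$. By (R3) there is at most one such point. This proves (a). It also shows that the closure of the union of the two sides of a pass at level $H$ is relatively open in $\{V\le H\}$.

For (b), note that $H>V(\theta)$. Any compact, relatively open subset of $\{V\le H\}$ containing $\theta$ must meet $S$. Otherwise it has a neighborhood missing $S$ on whose boundary $V\ge H+c$, contrary to the definition of $H$.

The component $W$ of $\{V<H\}$ containing $\theta$ misses $S$. So does $\bar W$, since local minima are strict. Hence $\bar W$ is not relatively open in $\{V\le H\}$, and $W$ is a side of a pass. Applying the preceding observation to the closure of both sides shows that the other side meets $S$. Q.E.D.

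## 3. Sharp asymptotics for reflected diffusions

We use some standard facts. Equation (1.1) has a unique strong solution; see [20], and [14, section 2] for the term $\nabla g$. Its semigroup on $L^2(\mu)$ is associated with the form
$$\mathcal E(h)=\varepsilon\int_G|\nabla h|^2d\mu,\qquad h\in H^1(G).$$
Killing on exit from a relatively open set $D$ corresponds to restricting the form to the closure of the functions supported in $D$ [2], [11]. Reflecting Brownian motion in $G$ has transition density at most $Ct^{-d/2}$ for $t\le1$ [2].

We write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a pass $\sigma$ and a local minimizer $\theta$, define

$$\Gamma(\sigma)=\frac{\lambda(\sigma)}{2\pi}N(\sigma),\qquad k(\theta,\sigma)=\frac{\Gamma(\sigma)}{N(\theta)}. \tag{3.1}$$

Thus $1/k(\theta,\sigma)$ is the expression in (1.3).

**Theorem 3.1.** *Assume (i), (ii) and that $V$ is regular. Let $\theta_0$ be the global minimizer and $\theta_1,\dots,\theta_n$ the other local minimizers. Let $\sigma_i$ be the pass given by Lemma 2.3(b) for $\theta_i$ and the set of lower minimizers. Let $0=\nu_0<\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\mathcal E$.*

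*Then for $1\le j\le n$, the ratio of $\nu_j$ to the $j$th smallest of the numbers $k(\theta_i,\sigma_i)$ tends to one as $\varepsilon\to0$. Moreover $\liminf\nu_{n+1}>0$.*

**Theorem 3.2.** *Assume (i), (ii) and that $V$ is regular. Let $W$ be a side of a pass $\sigma$. Let $D\supset\bar W$ be relatively open in $G$, and suppose $\bar D$ contains exactly one local minimizer $\theta$. Put $k=k(\theta,\sigma)$. Then for every initial point $x\in W$ and every $t\ge0$,*
$$P_x\{k\tau_D>t\}\to e^{-t},\qquad kE_x\tau_D\to1 .$$
*The same holds if a progressively measurable drift $\alpha(t)$, bounded by a deterministic $\delta=o(\varepsilon^{3/2})$, is added to (1.1).*

**Comment.** By Theorem 2.1, both results apply to almost every tilt of any $V$ satisfying (ii). If there are at least two local minimizers, Lemma 2.3(b) supplies such $\sigma$, $W$ and $D$ for each of them.

We begin with the test functions.

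**Lemma 3.1.** *Let $W$ be a side of a pass $\sigma$, let $\theta$ minimize $V$ on $W$, and let $D\supset\bar W$ be relatively open. For each $\delta>0$ there are Lipschitz functions $h_\varepsilon:G\to[0,1]$ with the following properties for small $\varepsilon$. They are supported in $D$, they equal one on any given compact subset of $W$, and*
$$\|h_\varepsilon-1_{O_\theta}\|^2=o(N(\theta)),\qquad \mathcal E(h_\varepsilon)\le(1+\delta)\Gamma(\sigma).$$
*The part of the energy outside any fixed neighborhood of $\sigma$ is $o(\Gamma(\sigma))$.*

**Proof.** Let $H=V(\sigma)$, and orient $e$ so that $W=W_+$. The compact sets
$$S_+=\bar W,\qquad S_-=(\{V\le H\}\setminus\bar W)\cup\{\sigma\}\cup(G\setminus D)$$
meet only at $\sigma$. Take a smooth cutoff $0\le\zeta\le1$ with small support, equal to one near $\sigma$, and put
$$\omega(y)=\zeta(y)\langle y-\sigma,e\rangle+(1-\zeta(y))\big(\mathrm{dist}(y,S_-)-\mathrm{dist}(y,S_+)\big).$$
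By Lemma 2.2, $\pm\omega>0$ on $S_\pm\setminus\{\sigma\}$.

Let $h_\varepsilon=\chi(\omega/\sqrt\varepsilon)$, where $\chi$ is smooth, increases from $0$ to $1$, and has compactly supported derivative. The set $\{V\le H\}$ meets $\{\omega\ge0\}$ in $\bar W$, and it meets $\{\omega=0\}$ only at $\sigma$. By compactness and Lemma 2.1(b), this gives all the assertions except the energy bound near $\sigma$.

The image of $\gamma$ under $y\mapsto\langle y,e\rangle$ has density $(\lambda/2\pi\Delta)^{1/2}e^{\lambda r^2/2}$. Lemma 2.1(c) therefore gives
$$\mathcal E(h_\varepsilon)\sim N(\sigma)(\lambda/2\pi)^{1/2}\int\chi'(r)^2e^{\lambda r^2/2}dr .$$
The integral approaches $(\lambda/2\pi)^{1/2}$ when $\chi'$ is a wide truncation of the $N(0,1/\lambda)$ density. Q.E.D.

**Smoothing.** For the lower bound we remove the boundary by Gaussian convolution. The conditional measures used below are those of the proximal sampler [6]. The division into local variances and differences of means follows [17].

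Fix $0<s\le1/(4L+4)$, and let
$$\rho(w)=(2\pi s\varepsilon)^{-d/2}\int e^{-|y-w|^2/2s\varepsilon}\mu(dy).$$
Let $\mu_w$ be the probability measure proportional to $e^{-|y-w|^2/2s\varepsilon}\mu(dy)$, so that $\mu=\int\mu_w\,\rho(w)dw$. Put $\hat h(w)=\int h\,d\mu_w$, and let $[h]_x$ be the average of $\hat h$ over the ball $\{|w-x|\le\varepsilon\}$.

A probability measure $e^{-\psi}dy$ on a convex set, with $\psi-m|y|^2/2$ convex, satisfies $\mathrm{Var}(h)\le m^{-1}\int|\nabla h|^2e^{-\psi}dy$ [5]. Hence

$$\mathrm{Var}_{\mu_w}(h)\le\frac{s\varepsilon}{1-sL}\int|\nabla h|^2d\mu_w. \tag{3.2}$$

We have $\nabla\hat h(w)=\mathrm{Cov}_{\mu_w}(h,y)/s\varepsilon$. Applying (3.2) to $h$ and to linear functions gives

$$\varepsilon\int|\nabla\hat h|^2\rho\,dw\le(1-sL)^{-2}\mathcal E(h). \tag{3.3}$$

At a critical point $x$, (R1) and the two parts of (2.3) give, locally uniformly in $y$,

$$\rho(x+\sqrt\varepsilon y)=\varepsilon^{-d/2}Z_\varepsilon(x)e^{-V(x)/\varepsilon}\big(j(y)+o(1)\big), \tag{3.4}$$

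where $j>0$ is the density of $\gamma*N(0,sI)$. In particular, for a local minimizer $\theta$ and $|w-\theta|\le\varepsilon$,

$$\frac{d\mu_w}{d\mu}(y)\le\frac{C}{N(\theta)}e^{-|y-\theta|^2/4s\varepsilon},\qquad \mu_w(G\setminus O_\theta)\le e^{-c/\varepsilon}. \tag{3.5}$$

The second bound uses $V(y)\ge V(\theta)-L|y-\theta|^2/2$.

**Lemma 3.2.** *Let $\sigma$ be a pass, let $x_\pm\in W_\pm$, and let $O$ be a neighborhood of $\sigma$ in $R^d$. Then, uniformly in $h\in H^1(G)$,*
$$\Gamma(\sigma)\big([h]_{x_+}-[h]_{x_-}\big)^2\le\varepsilon\int_O|\nabla\hat h|^2\rho\,dw+o(1)\,\mathcal E(h).$$

**Proof.** Take $\sigma=0$ and $V(0)=0$. Consider the tube of points $w=re+\sqrt\varepsilon y$ with $|r|\le r_0$, $y\perp e$ and $|y|\le K$.

We first bound $\rho$ on the tube. Let $z$ belong to the set $\{\beta^*\le\varepsilon\}$ attached to $\sigma$, so that $|z|\le\sqrt{2\varepsilon}$ and $V(z)\le C\varepsilon$. Put $z'=(1-t)(re)^\flat+tz$. If $t$ and $r_0$ are small, independently of $K$ and $\varepsilon$, then (2.1) and Lemma 2.1(a) give
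$$V(z')+|z'-w|^2/2s\le-\lambda r^2/4+C_K\varepsilon .$$
The points $z'$ fill a volume of at least $cZ_\varepsilon$. Hence

$$\rho(re+\sqrt\varepsilon y)\ge c_K\,\varepsilon^{-d/2}Z_\varepsilon\,e^{\lambda r^2/4\varepsilon}. \tag{3.6}$$

A Gaussian integration shows that
$$j(re+y)=\Big(\frac{\lambda}{2\pi\Delta(1-\lambda s)}\Big)^{1/2}\exp\Big(\frac{\lambda r^2}{2(1-\lambda s)}\Big)p(y),$$
where $p$ is a probability density on $e^\perp$. By (3.4), (3.6) and dominated convergence,
$$\kappa(y):=\varepsilon^{(d+1)/2}\Big(\int_{-r_0}^{r_0}\frac{dr}{\rho(re+\sqrt\varepsilon y)}\Big)^{-1}\sim\frac{\Gamma(\sigma)\,p(y)}{1-\lambda s},$$
uniformly for $|y|\le K$. Fix $K$ so large that $\int_{|y|\le K}\kappa\,dy\ge(1+c)\Gamma(\sigma)$ for small $\varepsilon$. We may assume that the tube lies in $O$. For any $r_\pm\in[-r_0,r_0]$, the Schwarz inequality on each line gives

$$\int_{|y|\le K}\kappa(y)\big(\hat h(r_+e+\sqrt\varepsilon y)-\hat h(r_-e+\sqrt\varepsilon y)\big)^2dy\le\varepsilon\int_O|\nabla\hat h|^2\rho\,dw. \tag{3.7}$$

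It remains to join the ends of the tube to $x_\pm$. Let $V_s(w)=\min_G(V+|\cdot-w|^2/2s)$. Integrating over an $\varepsilon$-neighborhood of the minimizer shows that $\rho\ge c\varepsilon^{d/2}e^{-V_s/\varepsilon}$ on bounded sets.

The open set $\{V_s<0\}$ contains $W_\pm$. For small $r\neq0$ it also contains the segment from $re$ to $(re)^\flat$. Thus, $r_0$ being small, it contains the closure of a bounded connected smooth domain $\Omega_\pm$ which includes $x_\pm$ and $\{\pm re:r_0/2\le r\le r_0\}$. On $\Omega_\pm$ we have $\rho\ge e^{c/\varepsilon}$. By (3.3) and the ordinary Poincaré inequality, there are constants $m_\pm$ such that
$$\int_{\Omega_\pm}(\hat h-m_\pm)^2dw\le e^{-c/\varepsilon}\mathcal E(h).$$
Powers of $\varepsilon$ are negligible beside this exponential. Therefore, for suitable $r_\pm$ with $r_0/2\le\pm r_\pm\le r_0$,
$$([h]_{x_\pm}-m_\pm)^2+\int_{|y|\le K}\big(\hat h(r_\pm e+\sqrt\varepsilon y)-m_\pm\big)^2dy\le e^{-c/2\varepsilon}\mathcal E(h).$$
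The lemma now follows from (3.7) and the triangle inequality in $L^2(\kappa\,dy)$. Q.E.D.

**Lemma 3.3.** *Suppose that $\|h_\varepsilon\|=1$ and $\mathcal E(h_\varepsilon)\to0$ along a sequence $\varepsilon\to0$. Then*
$$\Big\|h_\varepsilon-\sum_\theta[h_\varepsilon]_\theta1_{O_\theta}\Big\|\to0,$$
*the sum being over the local minimizers. In particular $\sum_\theta N(\theta)[h_\varepsilon]_\theta^2\to1$.*

**Proof.** Write $h=h_\varepsilon$. The field $b$ is Lipschitz. Since $x-b(x)\in G$, its outward normal component on $\partial G$ is nonnegative. Also $b(x)-\nabla U(x)\in\partial f(x-b(x))$, so monotonicity of $\partial f$ gives $\langle\nabla V,b\rangle\ge|b|^2$. The divergence theorem for $h^2e^{-V/\varepsilon}b$ then yields
$$\varepsilon^{-1}\int|b|^2h^2d\mu\le C\|h\|^2+2\int|h|\,|b|\,|\nabla h|\,d\mu .$$
The left side is therefore at most $C(\|h\|^2+\mathcal E(h))$. By (2.2), the mass of $h^2\mu$ outside the balls of radius $K\sqrt\varepsilon$ about the critical points is at most $C/K^2$.

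Fix a critical point $x$, and let $G_K$ be the part of $G$ in such a ball. On $G_K$, the measure $\mu$ is comparable to $e^{-L|y-x|^2/\varepsilon}\mu$, to which [5] applies with $m=L/\varepsilon$. Let $m_x$ be the $\mu$-mean of $h$ on $G_1$. Since $\mu(G_K)/\mu(G_1)$ is bounded by Lemma 2.1(c), we obtain
$$\int_{G_K}(h-m_x)^2d\mu\le C_K\mathcal E(h)\to0 .$$
In particular $m_x^2\mu(G_K)\le1+o(1)$ for every $K$.

If $x$ has positive index, $\gamma$ has infinite mass. Comparing $G_K$ with a much larger ball then gives $m_x^2\mu(G_K)\to0$. If $x=\theta$ is a minimizer, $\lim_\varepsilon\mu(O_\theta\setminus G_K)/N(\theta)$ tends to zero as $K\to\infty$. This proves the lemma with $m_\theta$ in place of $[h]_\theta$. Finally, (3.5) gives
$$N(\theta)([h]_\theta-m_\theta)^2\le C\int_{O_\theta}(h-m_\theta)^2d\mu+o(1)\to0 .$$
Q.E.D.

**Proof of Theorem 3.1.** Write $N_i=N(\theta_i)$, $k_i=k(\theta_i,\sigma_i)$ and $k_0=0$. The point $\theta_i$ minimizes $V$ on one side of $\sigma_i$, and the minimizer $\theta_i'$ on the other side is lower. Hence the $\sigma_i$ are distinct.

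Let $h_0=1$, and let $h_i$ be given by Lemma 3.1 with $D=G$. The functions $h_i/\sqrt{N_i}$ are asymptotically orthonormal. Their energies concentrate at distinct passes, so
$$\mathcal E\Big(\sum y_ih_i/\sqrt{N_i}\Big)\le(1+\delta+o(1))\sum k_iy_i^2 .$$
The min-max principle gives the upper bounds. In particular $\nu_n\to0$.

For $h$ in the span of the first $n+1$ eigenfunctions, put
$$y_0=\sqrt{N_0}\,[h]_{\theta_0},\qquad y_i=\sqrt{N_i}\,\big([h]_{\theta_i}-[h]_{\theta_i'}\big).$$
Since $N_i/N(\theta_i')\to0$, Lemma 3.3 gives $\|h\|^2=(1+o(1))|y|^2$, uniformly on this span. Apply Lemma 3.2 with disjoint neighborhoods of the $\sigma_i$, sum, and use (3.3). The result is
$$\sum k_iy_i^2\le\big((1-sL)^{-2}+o(1)\big)\mathcal E(h).$$
The min-max principle on the span, followed by $s\to0$, gives the lower bounds.

Any space of dimension $n+2$ contains a unit vector with all $[h]_{\theta_i}=0$. By Lemma 3.3, $\nu_{n+1}$ therefore stays away from zero. Q.E.D.

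**Proof of Theorem 3.2.** Let $\nu^D_1\le\nu^D_2$ be the first two eigenvalues of the killed process. We may assume that the balls about the other minimizers lie outside $D$. For functions vanishing off $D$, Lemma 3.3 then gives $N(\theta)[h]_\theta^2\to1$. As above, $\nu_2^D\ge c$. Lemma 3.1 gives $\nu_1^D\le(1+o(1))k$.

Let $h$ be the normalized first eigenfunction, and let $\theta'$ minimize $V$ on the other side of $\sigma$. Then $h=0$ on $O_{\theta'}$. By (3.5), $\hat h(w)^2\le2\,\mathrm{Var}_{\mu_w}(h)$ for $|w-\theta'|\le\varepsilon$. Hence, by (3.2) and (3.4),
$$[h]_{\theta'}^2\le C\varepsilon^{-d/2}\mathcal E(h)/N(\theta')=o\big(\mathcal E(h)/\Gamma(\sigma)\big).$$
Lemma 3.2 for the points $\theta$ and $\theta'$, together with (3.3) and $s\to0$, now shows that $\nu_1^D\sim k$.

We next pass to pointwise estimates for the process without added drift. Its Girsanov density with respect to the driftless reflected process on $[0,\varepsilon]$ has bounded second moment. Hence, uniformly in $x\in G$,

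$$E_x|\phi(x^\varepsilon(\varepsilon))|\le C\varepsilon^{-d/2}\|\phi\|_{L^2(dy)}. \tag{3.8}$$

By (3.8) and the spectral expansion, there is a function $\psi$ such that
$$P_x\{\tau_D>t\}=e^{-\nu_1^Dt}\psi(x)+O(e^{C/\varepsilon-ct}),\qquad t\ge\varepsilon .$$
Fix $M>V(\sigma)-V(\theta)$, and take $T=C'/\varepsilon$ with $C'$ large. Then, uniformly in $x\in G$,

$$P_x\{T<\tau_D\le2T\}=(1+o(1))\,kT\,P_x\{\tau_D>T\}+O(e^{-M/\varepsilon}). \tag{3.9}$$

We also claim that

$$P_x\{\tau_D\le T\}\to0,\qquad x\in W. \tag{3.10}$$

Let $W_0\subset W$ be a compact neighborhood of $x$, let $h$ now be the function of Lemma 3.1, and let $P_t^D$ be the killed semigroup. For $y\in W_0$ we have $P_y\{\tau_D\le T\}\le(h-P_T^Dh)(y)$. The spectral theorem gives $\|h-P^D_Th\|^2\le T\mathcal E(h)$. Since $V\le V(\sigma)-c$ on $W_0$, it follows that $\int_{W_0}P_y\{\tau_D\le T\}^2dy$ is exponentially small. By Itô's formula, the probability of leaving $W_0$ before time $\varepsilon$ tends to zero. Now (3.8) gives (3.10).

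Finally, add the drift $\alpha$. Consider an event determined by the path on an interval of length $2T$. Let $\tilde p$ be its conditional probability given the past, and let $p$ be its probability for (1.1) started at the current position. By Girsanov's theorem and Hölder's inequality, for $q>1$,
$$\tilde p\le e^{q\delta^2T/\varepsilon}p^{1-1/q},\qquad p\le e^{q\delta^2T/\varepsilon}\tilde p^{\,1-1/q}.$$
Since $\delta^2=o(\varepsilon^3)$, we can choose $q$ so that $\varepsilon q\to\infty$ and $q\delta^2T/\varepsilon\to0$. Treating probabilities above and below $e^{-2M/\varepsilon}$ separately, we find
$$\tilde p=(1+o(1))p+O(e^{-M/\varepsilon}).$$

Let $S_m$ be the probability that the perturbed process remains in $D$ through time $mT$. Conditioning at time $(m-1)T$ and using (3.9) gives

$$S_m-S_{m+1}=(1+o(1))\,kT\,S_m+O(e^{-M/\varepsilon})\,S_{m-1}, \tag{3.11}$$

uniformly in $m\ge1$ and in the initial point. If $x\in W$, then $S_1\to1$ by (3.10). Since $kT\to0$ and $e^{-M/\varepsilon}=o(kT)$, induction gives $S_{m-1}\le2S_m$ and
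$$S_{m+1}=\big(1-(1+o(1))kT\big)S_m ,$$
uniformly in $m$. Both assertions follow. Q.E.D.

## 4. Properties of convex functions at almost every point

We now prove Theorem 2.1. Alexandrov's theorem describes $\beta_w$ on a ball of radius $\sqrt\varepsilon$. This is not enough, because in the directions of $\ker\Sigma$ the set $\{\beta_w\le\varepsilon\}$ is much longer, and all of it affects the measure $e^{-\beta_w^*/\varepsilon}dy$. Section 6.3 shows that the effect can be of order one. We therefore need a density theorem adapted to these long sets.

Let
$$P(w)=\{w+h:\beta_w(h)=0\}=Jw+\partial f(Jw).$$
This closed convex set contains no line, since $G$ has interior. Let $F(w)$ be the linear span of $P(w)-w$.

Drusvyatskiy and Lewis [8] prove that for a proper convex $\phi$ and almost every $w$, each minimizer $x$ of $\phi-\langle w,\cdot\rangle$ has $w$ in the relative interior of $\partial\phi(x)$. Taking $\phi=f+|\cdot|^2/2$ shows that $w\in\mathrm{ri}\,P(w)$ for almost every $w$. By Alexandrov's theorem, $J$ also has a symmetric derivative $\Sigma(w)$ almost everywhere. At points with both properties, $\Sigma(w)$ vanishes on $F(w)$.

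Each $F(w)$ is complementary to some coordinate subspace. The map $P$ has closed graph and is therefore measurable. By the theorems of Lusin and Egorov, almost all of $R^d$ is covered by countably many compact sets $\mathcal K$ with the following properties.

(K1) There is one subspace $E$ such that $R^d=E\oplus F(w)$ for all $w\in\mathcal K$, and $w\in\mathrm{ri}\,P(w)$ there.

(K2) $\Sigma$ is continuous on $\mathcal K$, and $\beta_w(h)=\frac12\langle h,\Sigma(w)h\rangle+o(|h|^2)$ uniformly in $w\in\mathcal K$.

(K3) For every $y$, the function $w\mapsto\mathrm{dist}(y,P(w))$ is continuous on $\mathcal K$.

Fix such a set. For $w\in\mathcal K$ define
$$M(w,\varepsilon)=\{h\in E:\beta_w(h)\le\varepsilon,\ \beta_w(-h)\le\varepsilon\}.$$
This is a symmetric convex body in $E$. It contains the ball of radius $\sqrt\varepsilon$, and by (K1) it shrinks to $\{0\}$ as $\varepsilon\to0$. These sets are a variant of Macbeath regions, and the engulfing argument below is modelled on that in [10].

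**Lemma 4.1.** *Almost every $w\in\mathcal K$ has the following property. For each integer $K\ge1$ and all small $\varepsilon$, if $h\in KM(w,\varepsilon)$ and $\beta_w\le K\varepsilon$ on $h+K^{-1}M(w,\varepsilon)$, then $w+h+K^{-1}M(w,\varepsilon)$ meets $\mathcal K$.*

**Proof.** We may suppose $E\ne\{0\}$. Fix $K$. The set where the property fails is analytic, hence measurable. By Fubini's theorem it suffices to show that its intersection $\mathcal N$ with each translate of $E$ is null in that translate. We work within one translate. Let $O$ be a relatively open set containing the part of $\mathcal K$ in it.

For $w\in\mathcal N$ choose a violating pair $(\varepsilon_w,h_w)$ with $\varepsilon_w\le1$, and write $M_w=M(w,\varepsilon_w)$. We can take $\varepsilon_w$ so small that
$$H_w:=w+h_w+(2K)^{-1}M_w\subset O\setminus\mathcal K .$$
Select maximal disjoint families of these sets successively, in decreasing dyadic ranges of $\varepsilon_w$. This gives a countable disjoint family such that every $H_w$ meets a selected $H_v$ with $\varepsilon_w\le2\varepsilon_v$. Let $y\in H_w\cap H_v$.

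For $z\in(2K)^{-1}M_w$, the bound on $\beta_w$ gives
$$\Phi(y+z)+\Phi(y-z)-2\Phi(y)\le2K\varepsilon_w\le4K\varepsilon_v .$$
Since $\beta_v(y-v)\le K\varepsilon_v$, it follows that $\beta_v(y-v\pm z)\le6K\varepsilon_v$. Also $y-v\in2KM_v$, so $\beta_v(-(y-v)/2K)\le\varepsilon_v$. Taking a convex combination gives $\beta_v(\pm z/(2K+1))\le4\varepsilon_v$, and hence $z\in12KM_v$.

Thus $M_w\subset24K^2M_v$, and
$$w-v\in2KM_w+2KM_v\subset50K^3M_v .$$
Summing over the selected sets,
$$\mathrm{vol}\,\mathcal N\le(100K^4)^d\sum\mathrm{vol}\,H_v\le(100K^4)^d\,\mathrm{vol}(O\setminus\mathcal K).$$
The right side can be made arbitrarily small. Q.E.D.

**Lemma 4.2.** *Every $w\in\mathcal K$ with the property in Lemma 4.1 is a Gaussian point.*

**Proof.** Write $F=F(w)$, $P_0=P(w)-w$ and $\Sigma=\Sigma(w)$. It suffices to prove convergence along a subsequence of any given sequence $\varepsilon_j\to0$.

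*Step 1: normalization.* Let $\mathbb B$ be the unit ball of $E$. By John's theorem there are linear maps $L_j$ of $E$ such that
$$L_j\mathbb B\subset M(w,\varepsilon_j)\subset dL_j\mathbb B .$$
Then $L_j\to0$, while $S_j=\sqrt{\varepsilon_j}\,L_j^{-1}$ is bounded. We may assume $S_j\to S$. On $E\times F$ put
$$\Psi_j(t,p)=\beta_w(L_jt+p)/\varepsilon_j .$$
These convex functions are nonnegative, vanish on $\{0\}\times P_0$, and are at most one on a fixed neighborhood of the origin.

We use three facts from [18, Theorems 7.6, 7.17 and 11.34]. A subsequence of $\Psi_j$ epi-converges to a closed convex function $\Psi$. The conjugates then epi-converge to $\Psi^*$. If the domain of a limit has interior, the convergence is locally uniform off the boundary of that domain.

If $\Psi(t,p)<\infty$, then $\beta_w(p)=0$ because $L_j\to0$. Thus $p\in P_0$.

We claim that $\Psi$ is not bounded on any line. Otherwise it would vanish on the parallel line through the origin. Since $P_0$ contains no line, this line would lie in $E\times\{0\}$. It would also lie in the interior of $\mathrm{dom}\,\Psi$, so $\Psi_j\to0$ on it. This contradicts $M(w,\varepsilon_j)\subset dL_j\mathbb B$.

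It follows that $\mathrm{dom}\,\Psi^*$ has interior. Also $\Psi_j^*\ge c|\cdot|-1$. Hence $e^{-\Psi_j^*}\to e^{-\Psi^*}$ in $L^1$, and the limit has positive integral.

Let $Y$ have density proportional to $e^{-\beta_w^*/\varepsilon_j}$. Define $(u,q)\in E\times F$ by
$$\langle u,t\rangle+\langle q,p\rangle=\langle Y,L_jt+p\rangle/\varepsilon_j .$$
Then $(u,q)$ has density proportional to $e^{-\Psi_j^*}$. For $z\in E$ and $p\in F$,
$$\langle Y,z+p\rangle/\sqrt{\varepsilon_j}=\langle u,S_jz\rangle+\sqrt{\varepsilon_j}\langle q,p\rangle .$$
Since $\Sigma F=0$, it remains to show that $\langle u,Sz\rangle$ has law $N(0,\langle z,\Sigma z\rangle)$ under the density proportional to $e^{-\Psi^*}$.

Put $\psi=\Psi(\cdot,0)$, and let $\Omega$ be the interior of its domain in $E$. For $t\in\Omega$ the point $(t,0)$ is interior to $\mathrm{dom}\,\Psi$, so the $\Psi_j$ and their gradients are bounded near it. Lemma 4.1, with $h=L_jt$ and $K$ arbitrarily large, therefore provides

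$$t_j\to t\quad\text{such that}\quad w_j:=w+L_jt_j\in\mathcal K . \tag{4.1}$$

Note that $w_j\to w$.

*Step 2: the law of $\langle u,Sz\rangle$ under $e^{-\psi^*}$.* Put $m=\langle z,\Sigma z\rangle$. For $t\in\Omega$, $t_j$ as in (4.1), and real $r$,
$$\Psi_j(t_j+rS_jz,0)=\Psi_j(t_j,0)+r\langle\nabla_t\Psi_j(t_j,0),S_jz\rangle+\beta_{w_j}(r\sqrt{\varepsilon_j}z)/\varepsilon_j .$$
By (K2) the last term tends to $mr^2/2$. The right side is bounded, so $\psi(t+rSz)<\infty$. Since $t\in\Omega$ is arbitrary, $\Omega$ is invariant under translations along $Sz$. We can thus pass to the limit on both sides and obtain
$$\psi(t+rSz)=\psi(t)+r\ell(t)+mr^2/2$$
for some function $\ell$.

Subtracting $mr^2/2$, dividing by $r$ and letting $r\to\pm\infty$ shows that $\ell$ is both convex and concave. Since $\psi\ge0=\psi(0)$, we have $\ell(0)=0$. So $\ell$ is linear, and we identify it with a vector. Taking conjugates gives
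$$\psi^*(u-r\ell)=\psi^*(u)-r\langle u,Sz\rangle+mr^2/2 .$$
By translation invariance of Lebesgue measure,
$$\int e^{r\langle u,Sz\rangle}e^{-\psi^*(u)}du=e^{mr^2/2}\int e^{-\psi^*(u)}du .$$
This is the required Gaussian law, provided the $u$-marginal of $e^{-\Psi^*}$ is proportional to $e^{-\psi^*}$.

*Step 3: the marginal.* Fix $p\in\mathrm{ri}\,P_0$, and choose $\delta>0$ with $-\delta p\in\mathrm{ri}\,P_0$. Let $t,t_j,w_j$ be as in (4.1). By (K1), projection onto $F$ along $E$ is one-to-one on $F(w_j)$. By (K3) and convexity, the projection of $P(w_j)-w_j$ contains $p$ and $-\delta p$ for large $j$. Since $\Phi$ is affine on $P(w_j)$, there are $n_j\in E$ such that $\Psi_j$ is affine on the segment
$$\{(t_j+rn_j,\,rp):-\delta\le r\le1\}.$$

The gradients at $(t_j,0)$ are bounded. If $n_j$ were unbounded, the nonnegative function $\Psi$ would be at most an affine function on a whole line, and hence bounded on it. Step 1 excludes this. So we may assume $n_j\to n$, and the lower bound in epi-convergence gives

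$$\delta\,\Psi(t+n,p)+\Psi(t-\delta n,-\delta p)\le(1+\delta)\psi(t). \tag{4.2}$$

Define $R(u,p)=\sup_t\{\langle u,t\rangle-\Psi(t,p)\}$. It is concave in $p$, nonnegative on $P_0$, and equal to $-\infty$ off $P_0$. Also $R(u,0)=\psi^*(u)$. Subtract (4.2) from $(1+\delta)\langle u,t\rangle$ and take the supremum over $t\in\Omega$. This gives
$$(1+\delta)R(u,0)\le\delta R(u,p)+R(u,-\delta p).$$

Suppose $\psi^*(u)<\infty$, and let $\pi(u)$ be a supergradient of $R(u,\cdot)$ at $0$. The last inequality forces $R(u,p)=\psi^*(u)+\langle\pi(u),p\rangle$ on $\mathrm{ri}\,P_0$. Therefore
$$\Psi^*(u,q)=\psi^*(u)+\sup_{p\in P_0}\langle q+\pi(u),p\rangle .$$
On integrating $e^{-\Psi^*}$ in $q$, the shift $\pi(u)$ disappears and leaves a constant multiple of $e^{-\psi^*(u)}$. If $\psi^*(u)=\infty$, then $\Psi^*(u,\cdot)=\infty$ as well. Q.E.D.

**Proof of Theorem 2.1.** The first assertion follows from Lemmas 4.1 and 4.2.

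The map $\Theta(w)=w-Jw+\nabla U(Jw)$ is Lipschitz. The critical points for the tilt $v$ are the points $Jw$ with $\Theta(w)=v$. Lipschitz maps of $R^d$ take null sets to null sets, so (R1) holds for almost every $v$.

At a Gaussian point, $\Theta'=I-\Sigma+A\Sigma$ is the transpose of the matrix in (R2). By the area formula, the image of $\{\det\Theta'=0\}$ is null. This gives (R2).

The points where $\Theta'$ exists and is invertible are covered by the closed sets
$$\{w:|\Theta(w')-\Theta(w)|\ge|w'-w|/j\ \text{ whenever }|w'-w|<1/j\},\qquad j\ge1 .$$
Cut these into small compact pieces, on each of which $\Theta$ has a Lipschitz inverse. For almost every $v$, all critical points then lie on countably many Lipschitz branches $x_i(v)$, each defined on a compact set.

A critical point $x$ for the tilt $v$ satisfies $V(y)-V(x)-\langle v,y-x\rangle\ge-L|y-x|^2/2$ for $y\in G$. Using this at both $v$ and $v'$, we see that the critical values $c_i(v)$ satisfy
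$$c_i(v')-c_i(v)=-\langle x_i(v),v'-v\rangle+O(|v'-v|^2).$$
Hence $x_i(v)=x_j(v)$ at every Lebesgue density point of $\{c_i=c_j\}$. This gives (R3) for almost every $v$. Q.E.D.

## 5. Stochastic approximation

Consider (1.2) with independent $N(0,I)$ vectors $\xi_n$. This is the projected Langevin algorithm. It is also a constant gain version of the Kiefer–Wolfowitz model in [9], with noise $a\xi_n/c$ and $\varepsilon=a/2c^2$. Let $n_D$ be the first $n$ for which $X_n\notin D$.

As in [9], we imbed the noise in a Brownian motion, $\sqrt a\,\xi_n=B((n+1)a)-B(na)$, and compare the algorithm with a reflected diffusion. Here the comparison must last for an exponentially long time. We achieve this by steering the diffusion toward the algorithm, a device familiar from asymptotic couplings [12]. The one-step estimate is the usual one [14], [20].

Put $\bar x(t)=X_n$ for $na\le t<(n+1)a$.

**Lemma 5.1.** *Let $a=o(\varepsilon^6)$ and $M<\infty$. There are $\delta=o(\varepsilon^{3/2})$ and an adapted drift $\alpha$ with $|\alpha|\le\delta$ such that the following holds. If $y(\cdot)$ solves (1.1) with this added drift and $y(0)=X_0$, then, uniformly in $X_0\in G$,*
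$$P\Big\{\sup_{t\le e^{M/\varepsilon}}|\bar x(t)-y(t)|>\delta\Big\}\to0 .$$

**Proof.** Put $\bar a=a(1+\varepsilon\log(1/a))$, which is again $o(\varepsilon^6)$. Let $\delta=C_0\bar a^{1/4}$, with $C_0$ to be chosen. Let $\alpha(t)$ be the projection of $(L+1)(\bar x(t)-y(t))$ onto the ball of radius $\delta$. This feedback is Lipschitz in $y$, so $y$ can be constructed one step at a time. For $na\le t<(n+1)a$ put
$$r(t)=\sqrt{2\varepsilon}\,(B(t)-B(na))-(t-na)\nabla V(X_n),\qquad z=\bar x+r-y .$$

There is a constant $C_1$, independent of $C_0$, for which the following two bounds hold up to time $e^{M/\varepsilon}$ with probability tending to one:

(a) $|r(t)|\le C_1\sqrt{\bar a}$;

(b) the variation $|\eta|$ of the reflection term of $y$ grows by at most $C_1$ on each interval $[i,i+1]$.

Indeed, (a) fails during a given step with probability at most $C\exp(-cC_1^2(\varepsilon^{-1}+\log(1/a)))$. For (b), apply Itô's formula to $|y-x_0|^2$ with $x_0$ interior to $G$. This bounds the increment of $|\eta|$ by a constant plus a martingale with quadratic variation at most $C\varepsilon$. Thus (b) fails on a given interval with probability at most $e^{-cC_1^2/\varepsilon}$. Summing these bounds with $C_1$ large proves the claim.

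The process $z$ has finite variation. At grid times $|z|$ does not increase, since $\Pi_G$ is nonexpansive and $y\in G$. Between grid times we use
$$\langle\bar x-y,\nabla V(\bar x)-\nabla V(y)\rangle\ge-L|\bar x-y|^2,\qquad\langle\bar x-y,d\eta\rangle\ge0 .$$
As long as (a) holds and the feedback is not truncated, these give
$$d|z|^2\le-|z|^2dt+C|r|\,(dt+d|\eta|).$$
By (a) and (b), $|\bar x-y|\le C_2\bar a^{1/4}$ up to and including the first time of truncation, with $C_2$ independent of $C_0$. If $C_0=2(L+1)C_2$, truncation therefore does not occur before time $e^{M/\varepsilon}$. Q.E.D.

**Theorem 5.1.** *Let $V$, $W$, $D$ and $k$ be as in Theorem 3.2, and let $a=o(\varepsilon^6)$. Then for every $X_0=x\in W$ and $t\ge0$,*
$$P_x\{ka\,n_D>t\}\to e^{-t},\qquad ka\,E_xn_D\to1 .$$

**Proof.** Choose relatively open sets $D^\pm$ satisfying the hypotheses of Theorem 3.2, with $\overline{D^-}\subset D$ and $\bar D\subset D^+$. Take $M>V(\sigma)-V(\theta)$. Let $\tau^\pm$ be the exit times from $D^\pm$ of the process $y$ of Lemma 5.1.

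By Theorem 3.2, both $k\tau^+$ and $k\tau^-$ converge in law to the unit exponential. In particular $\tau^+\le e^{M/\varepsilon}$ with probability tending to one. Lemma 5.1 then gives $\tau^-\le a\,n_D\le\tau^+$ with probability tending to one. This proves the first assertion.

Relation (3.11) is uniform over all initial points in $G$. It implies that $P\{k\tau^+>2\}\le e^{-2}+o(1)$ for each of them. By Lemma 5.1, $\sup_xP_x\{ka\,n_D>2\}\le1/2$ for small $\varepsilon$. The Markov property now shows that $ka\,n_D$ is uniformly integrable, which gives the second assertion. Q.E.D.

## 6. Examples and comments

### 6.1 Smooth boundary points

Let $g=0$. Suppose that $\partial G$ is $C^2$ near a critical point $x\in\partial G$, with $m=|\nabla V(x)|>0$ and second fundamental form $\mathrm{II}\ge0$. Then $\mathcal T$ is the tangent space, $\Sigma=(I+m\,\mathrm{II})^{-1}$ on it, and $\Lambda$ is the Hessian of the restriction of $V$ to $\partial G$. The ordinary Laplace method gives
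$$N(x)\sim\frac{\varepsilon}{m}\,(2\pi\varepsilon)^{(d-1)/2}\,|\det\Lambda|^{-1/2}e^{-V(x)/\varepsilon}.$$
If $\theta$ is such a point and $\sigma$ is interior, the prefactor in (1.3) has order $\varepsilon^{1/2}$. If instead $\theta$ is a corner of a planar polygon, with $-\nabla V(\theta)$ interior to the normal cone, the order is $\varepsilon$.

### 6.2 Intermediate exponents

Let $F$ be the distribution function of a number in $[0,1]$ whose binary digits are independent and equal to one with probability $p\in(0,1/2)$. Put $\phi(r)=\int_0^rF^{-1}$. Let the lower boundary of $G\subset R^2$ contain the graph of $\phi$, let $g=0$, and let $U(x)=x_2$ near this arc. If $v_2<1$ and $y=v_1/(1-v_2)\in(0,1)$, then $\theta=(F(y),\phi(F(y)))$ is a local minimizer for the tilt $v$.

For almost every $y$ each binary digit has frequency $1/2$. Runs of equal digits near position $n$ then have length $o(n)$, and so
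$$|F(y+h)-F(y)|=|h|^{\alpha+o(1)},\qquad\alpha=-\tfrac12\log_2\big(p(1-p)\big)>1 .$$
Hence, at distance $r$ from $\theta$, the arc lies $r^{1+1/\alpha+o(1)}$ above its tangent. Lemma 2.1(b) gives $Z_\varepsilon(\theta)=\varepsilon^{1+\alpha/(1+\alpha)+o(1)}$.

Choose $U$ away from the arc so that the lowest pass from $\theta$ is interior for an open set of these tilts. For almost every $v$ in that set,
$$E_\theta\tau_D=\varepsilon^{\alpha/(1+\alpha)+o(1)}\,e^{(V(\sigma)-V(\theta))/\varepsilon}.$$
As $p$ varies, the exponent takes every value in $(1/2,1)$.

### 6.3 Exceptional points

Differentiability of $J$ does not make a point Gaussian. Take $G=[-1,1]^2$ and $g(x)=|x_2|+\max(x_1^2,|x_2|)$. Then $Jw=(w_1/3,0)$ for all $w$ near the origin. Nevertheless, at $w=0$, integration in $x_2$ shows that $Y_1/\sqrt\varepsilon$ has a limiting density proportional to
$$e^{-r^2/2}\big(2e^{-r^2}-e^{-2r^2}\big).$$
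Thus the null set in Theorem 2.1 can be larger than the one in Alexandrov's theorem.

### 6.4 Larger steps

We do not claim that the exponent $6$ in Theorem 5.1 is optimal. When $a\asymp\varepsilon$, one step of the algorithm is as large as the layer along $\partial G$ in which the diffusion moves. Already for a random walk reflected on a half-line, overshoot then changes the constant in the mean passage time [19]. Formula (1.3) should not be expected to hold unchanged in that regime, and we have not determined its replacement.
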